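\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\get}[1]{\mathtt{get}_{#1}}
\newcommand{\rel}[1]{\mathtt{rel}_{#1}}
\newcommand{\nop}{\mathit{nop}}
\newcommand{\owns}{\mathit{owns}}
\newcommand{\init}{\mathit{init}}
\newcommand{\Proc}{\mathit{Proc}}
\newcommand{\aut}{\mathcal{A}}
\newcommand{\obj}{\mathcal{B}}
\newcommand{\NP}{\textsc{NP}}
\newcommand{\PSPACE}{\textsc{Pspace}}
\newcommand{\PTIME}{\textsc{Ptime}}

\title{Model-checking lock-sharing systems without patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Consider finite-state processes that share locks and record in their states which locks they hold. Mascle showed that the existence of a fair run satisfying a boolean combination of local regular constraints, a \PSPACE-complete problem, becomes \NP-complete when each process uses two locks or when locking is nested. We give a short proof of this theorem. Under either restriction, an exchange argument shows that shortest runs between reachable configurations have polynomial length. The \NP{} algorithm can therefore guess an ultimately periodic run and simulate it. We also prove the matching lower bounds.
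\end{abstract}

\section{Introduction}

A concurrent program has exponentially many configurations, and its shortest faulty execution may be exponentially long. This is why its verification is usually \PSPACE-hard. When a class of programs can be verified in \NP, it is natural to ask whether the explanation is simply that its faulty executions can be made short.

We answer this question for two classes of lock-sharing systems (LSS), in which finite automata interact only by taking and releasing locks. In a 2LSS each process uses at most two locks. In a nested LSS each process handles its locks like a stack. Mascle~\cite{Mascle22} proved that, for sound systems (those whose states record the locks held), finding a fair run that satisfies a regular objective is \NP-complete in both classes, and \PSPACE-complete in general.

The upper bounds of~\cite{Mascle22} rest on summaries of local runs called patterns. These go back to the acquisition histories of Kahlon, Ivan\v{c}i\'c and Gupta~\cite{KIG05}, and were used for finite runs by Gimbert, Mascle, Muscholl and Walukiewicz~\cite{GMMW25}. For each class, one classifies finite and infinite local runs into patterns, finds conditions under which patterns are compatible, and shows that they are necessary. One then builds an infinite fair schedule to show that they are sufficient, and constructs automata recognising each pattern. For 2LSS there are six conditions, and the schedule comes from a long case analysis. The later work of Mascle, Muscholl and Walukiewicz on nested systems with process creation~\cite{MMW23} also goes through a characterisation and an automaton for it.

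We use none of these steps. Among the shortest runs between two reachable configurations, take one that switches between processes as rarely as possible. We show that in both classes it switches polynomially often, and so has polynomial length. Fairness and the objective depend only on the transitions taken infinitely often and on one late configuration. Hence a few such runs can be glued into a witness $uv^\omega$ of polynomial size. The algorithm is the same for both classes, and as its certificate is an actual run, nothing remains to be scheduled.

The main new step is the bound for 2LSS (Proposition~\ref{prop:two}), which we have not seen elsewhere. The other ideas have precedents. Commuting actions to make them contiguous goes back to Lipton~\cite{Lipton75}, and counting switches is the basis of context-bounded analysis~\cite{QR05}. Short ultimately periodic witnesses give \NP{} bounds in~\cite{SC85}. Our reordering of nested runs is the one behind forward and backward acquisition histories~\cite{KG06} and acquisition and release structures~\cite{LMW09}; see also~\cite{ABKS17}. We apply it directly to a given run, so that these structures need not be defined.

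We prove the lower bounds too. The one for 2LSS is a light variant of Mascle's reduction. The one for nested systems needs three locks per process where~\cite{Mascle22} needs five. That paper also contains a separate \PTIME{} result, on process deadlocks in exclusive 2LSS, which we do not revisit.

\paragraph{Overview}
Section~\ref{sec:def} presents the model and states the theorem. Section~\ref{sec:two} bounds the length of runs in 2LSS, and Section~\ref{sec:deadlock} gives the lower bounds for that class. Section~\ref{sec:reg} passes from infinite runs to finite ones, and settles the general case and that of 2LSS. Section~\ref{sec:nested} deals with nested systems. The two \NP{} upper bounds need only Lemmas~\ref{lem:erase}--\ref{lem:lasso} and Propositions~\ref{prop:two} and~\ref{prop:nested}.

\section{Definitions}
\label{sec:def}

The model and the problems are those of~\cite{Mascle22}.

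\begin{definition}[Sound lock-sharing system]
An \emph{LSS} consists of finite sets $\Proc$ of processes and $T$ of locks, and of a finite transition system $\aut_p=(S_p,\Sigma_p,\delta_p,\init_p)$ for each process $p$. The $\delta_p$ are partial functions and the $\Sigma_p$ are disjoint. Each letter carries an operation $\get{t}$, $\rel{t}$ (with $t\in T$) or $\nop$. We write $T_p$ for the set of locks acquired by letters of $\Sigma_p$.

The LSS is \emph{sound} if each state $s\in S_p$ can be given a set $\owns(s)\subseteq T_p$, empty for $\init_p$, so that a $\get{t}$ transition adds $t$ to a set not containing it, a $\rel{t}$ transition removes $t$ from a set containing it, and a $\nop$ transition leaves the set unchanged.
\end{definition}

We assume that the unreachable states of each $\aut_p$ have been deleted. \textbf{All systems in this paper are sound}, as are the inputs of the problems in~\cite{Mascle22}. The \emph{size} $N$ of a system is its total number of states, transitions and locks. In particular $|\Proc|\le N$.

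A \emph{configuration} is a tuple of states $(s_p)_{p\in\Proc}$ whose sets $\owns(s_p)$ are pairwise disjoint. Process $p$ \emph{holds} the locks of $\owns(s_p)$, and a lock held by no process is \emph{free}. A transition leaving $s_p$ is \emph{enabled} unless it acquires a lock held by another process. Executing it changes the state of $p$ only. A \emph{run from} a configuration is a finite or infinite sequence of transitions, each enabled in its turn. By default runs start from $(\init_p)_{p\in\Proc}$, and the configurations they visit are \emph{reachable}. The \emph{projection} $w|_p$ is the path of $\aut_p$ followed in the run $w$.

\begin{definition}
An LSS is
\begin{itemize}
\item a \emph{2LSS} if $|T_p|\le 2$ for all $p$;
\item \emph{nested} if, in every run, each release concerns the most recently acquired of the locks that the process holds;
\item \emph{exclusive} if, whenever a transition acquires a lock, all transitions with the same source acquire that lock.
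\end{itemize}
\end{definition}

Asking for $|T_p|=2$ would make no difference, as one can add unused letters.

A run is \emph{process-fair}, or just \emph{fair}, if every process with a finite projection has no enabled transition from some point on. For a finite run, ``from some point on'' refers to the last configuration. Call a lock \emph{dead} in a run if from some point on it is never free. A lock is free between two holders, so a dead lock is eventually kept by a single process. Since $\nop$ and releases are always enabled, fairness can be restated as follows.
\begin{quote}
(F)\quad Every process with a finite projection stops in a state whose outgoing transitions all acquire dead locks.
\end{quote}

\begin{definition}
A \emph{regular objective} consists of a complete deterministic automaton $\obj_p$ over $\Sigma_p\cup\{\square\}$ for each $p$, and of a boolean formula $\varphi$ with a variable $\mathrm{inf}_{p,s}$ for each state $s$ of each $\obj_p$. Given a run $w$, let $\obj_p$ read the letters of $w|_p$, followed by $\square^\omega$ if $w|_p$ is finite. Set $\mathrm{inf}_{p,s}$ to true exactly when $s$ is visited infinitely often. The run \emph{satisfies} the objective if this makes $\varphi$ true.
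\end{definition}

The \emph{regular verification problem} asks, given a sound LSS and a regular objective, whether some fair run satisfies the objective. The \emph{process deadlock problem} is the special case that asks for a fair run with a finite projection on a given process.

\begin{theorem}\label{thm:main}
For sound LSS:
\begin{enumerate}
\item The regular verification problem is \NP-complete for 2LSS and for nested LSS. Both lower bounds hold for exclusive systems.
\item The process deadlock problem is already \NP-hard for 2LSS, and for nested exclusive LSS with at most three locks per process.
\item In general both problems are \PSPACE-complete, even for exclusive LSS with at most eight locks per process.
\end{enumerate}
\end{theorem}

The first item is proved in Propositions~\ref{prop:np-two} and~\ref{prop:np-nested}, the second in Propositions~\ref{prop:hard-two} and~\ref{prop:hard-nested}, and the third in Proposition~\ref{prop:pspace}.

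\section{Short runs for 2LSS}
\label{sec:two}

We first define the runs whose length we want to bound.

\begin{definition}
A \emph{block} of a finite run is a maximal non-empty factor made of transitions of one process. A run $w$ from $C$ to $D$ is \emph{optimal} if no run from $C$ to $D$ that uses only transitions occurring in $w$ is shorter than $w$, or has the same length and fewer blocks.
\end{definition}

By minimising first the length and then the number of blocks, we can replace any finite run by an optimal one that has the same ends and uses no new transition. Call a state $s$ \emph{empty} if $\owns(s)=\emptyset$.

\begin{lemma}\label{lem:erase}
In an optimal run $w$ of any LSS, every block has length less than $N$, and no projection $w|_p$ visits an empty state twice.
\end{lemma}

\begin{proof}
Suppose that $w|_p$ visits a state twice, and that either the two visits are in the same block or the state is empty. Erase the transitions of $p$ between the visits. In the first case no other process moves in that interval, and in the second $p$ now holds nothing during it. So all remaining transitions are still enabled, and we obtain a shorter run with the same ends. \qed
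\end{proof}

It remains to count blocks. With two locks, a process that operates on a lock and holds something both before and after must hold both its locks on one side. At that moment nobody is in its way, so we can try to play its next block early.

\begin{proposition}\label{prop:two}
An optimal run of a sound 2LSS has at most $6N^2$ blocks.
\end{proposition}

\begin{proof}
Call a block \emph{special} if it is the first block of its process, or if the previous block of that process visits an empty state (its first and last states included). Call it \emph{ordinary} otherwise. By Lemma~\ref{lem:erase} each empty state is visited at most once, and a visit belongs to at most two blocks. Hence there are at most $3N$ special blocks.

Let $y$ be an ordinary block of a process $p$. Consider the factor $xzy$ of the run, where $x$ is the previous block of $p$. We claim:
\begin{quote}
$(*)$\quad Just before $y$, process $p$ lacks exactly one lock $t$ of $T_p$, and just after $y$ it holds $t$. Moreover $t$ is free at the start of $z$ and is acquired in $z$.
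\end{quote}
The block $x$ contains an operation on a lock, since otherwise we could replace $xzy$ by $zxy$ and save a block. As $x$ visits no empty state, $p$ holds two locks just before or just after that operation. The other processes do not move during $x$, so none of them holds a lock of $T_p$ at the end of $x$. Thus $y$ can be executed right after $x$. Replacing $xzy$ by $xyz$ would save a block, so it must fail, and the only possible reason is that $z$ acquires a lock $t$ that $p$ holds after $y$. In the original run $p$ cannot hold $t$ during $z$. Therefore $t$ is free at the start of $z$, and $p$, whose state is not empty, holds its other lock. This proves $(*)$.

We now show that consecutive ordinary blocks belong to pairwise distinct processes. Otherwise, take a shortest factor $xzy$ made of ordinary blocks in which $x$ and $y$ are blocks of the same process $p$. The blocks of $z$ then belong to distinct processes other than $p$. Let $t$ be the lock given by $(*)$ for $y$. Let $y'$ be the first block of $z$ that acquires $t$, and let $q$ be its process. Just before $y'$ the lock $t$ is still free, so it is the lock of $T_q$ that $q$ lacks. By $(*)$ applied to $y'$, process $q$ holds $t$ after $y'$. It does not move again in $zy$, so both $p$ and $q$ hold $t$ after $y$, a contradiction.

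The first block of the run is special, and each special block is followed by at most $N$ consecutive ordinary ones. This gives at most $3N(N+1)\le 6N^2$ blocks. \qed
\end{proof}

\section{Process deadlocks}
\label{sec:deadlock}

We turn to lower bounds for 2LSS, using a variant of the reduction in~\cite{Mascle22}. Here and below we describe processes by their operations, each transition having its own letter. A finite word stands for a path ending in a state with no outgoing transition, $u^\omega$ for a cycle, and $+$ for a choice in the initial state.

\begin{proposition}\label{prop:hard-two}
The regular verification problem is \NP-hard for sound nested exclusive 2LSS. The process deadlock problem is \NP-hard for sound nested 2LSS.
\end{proposition}

\begin{proof}
Let $\psi$ be a formula in 3CNF. We use a lock for each literal, a lock for each clause, and a lock $t$. The processes are:
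\[
\begin{array}{l@{\qquad}l@{\qquad}l}
p_x & \nop\,\get{x}+\nop\,\get{\neg x} & \text{for each variable } x,\\
p_{c,\ell} & \get{c}\,\get{\ell}\,\rel{\ell}\,\rel{c} & \text{for each clause $c$ and literal $\ell$ of $c$},\\
p_c & \get{c}\,\get{t} & \text{for each clause } c,\\
q & (\get{t}\,\rel{t})^\omega. &
\end{array}
\]
We show that $\psi$ is satisfiable if and only if $q$ moves forever in some fair run.

Given a satisfying valuation, let the $p_x$ take the true literals. For each clause $c$, let one process $p_{c,\ell}$ with $\ell$ true take $c$. Then let $q$ run alone forever. This run satisfies (F).

Conversely, consider a fair run in which $q$ moves forever, so that $t$ is not dead. Process $p_c$ cannot stop in its last state, where it holds $t$, nor in its middle state, by (F). So it never moves, and $c$ is dead. The process that keeps $c$ is some $p_{c,\ell}$. By (F) it stops just before $\get{\ell}$, and $\ell$ is dead. By (F) again, only a process $p_x$ can keep a literal. Hence the literals taken by the $p_x$, which are consistent, meet every clause.

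For the second statement, add a lock $t'$ and a process $p=(\get{t'}\,\rel{t'})^\omega$. Replace $q$ by the four-state process $\get{t'}\,(\get{t}\,\rel{t})^*\,\rel{t'}$. If $\psi$ is satisfiable, let $q$ take $t'$ at the start of the run above. The result is fair, and $p$ never moves. Conversely, if $p$ stops in a fair run then $q$ keeps $t'$. While holding $t'$, process $q$ always has a release available, so it moves forever. Thus $t$ is not dead, and the previous paragraph applies. \qed
\end{proof}

\section{Regular objectives}
\label{sec:reg}

\subsection{From infinite runs to finite ones}

Fix a sound LSS and a regular objective. We replace each $\aut_p$ by its product with $\obj_p$, so that the state of $p$ determines that of $\obj_p$. This takes polynomial time and does not change which sequences of letters can be executed. It therefore preserves fairness and both of our restrictions, and the product is sound. From now on $N$ is the size of the product system.

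We say that a run has \emph{limit} $(C,E)$ if it can be written $uw'$, where $u$ leads to the configuration $C$, the set of transitions occurring in $w'$ is $E$, and each of them occurs infinitely often. A finite run ending in $C$ has limit $(C,\emptyset)$.

\begin{lemma}\label{lem:limit}
Any limit $(C,E)$ of a run determines, in polynomial time, whether the run is fair and whether it satisfies the objective.
\end{lemma}

\begin{proof}
If $p$ has a transition in $E$, then it moves forever, and the states that $\obj_p$ visits infinitely often are those appearing in its transitions in $E$. Otherwise $p$ stops in its state in $C$, and we find those states by reading $\square^\omega$ from there. So we can evaluate $\varphi$.

A lock released by a transition of $E$ is not dead. Any other lock is acquired at most once in $w'$, hence never, so it is dead exactly when it is held in $C$. So we can check (F). \qed
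\end{proof}

A \emph{lasso} is a run $uv^\omega$, where $u$ leads to some configuration $C$ and $v$ leads from $C$ to $C$. If $v$ is empty, this is the finite run $u$. The lasso has limit $(C,E)$, with $E$ the set of transitions of $v$.

\begin{lemma}\label{lem:lasso}
If some fair run satisfies the objective, then so does a fair lasso
\[ u\,(v_1e_1v_1'\cdots v_me_mv_m')^\omega \]
in which $m\le N$, the $e_i$ are transitions, and $u$ and all $v_i,v_i'$ are optimal runs between reachable configurations.
\end{lemma}

\begin{proof}
If the run is finite, replace it by an optimal one and take $m=0$. Otherwise let $E=\{e_1,\dots,e_m\}$ be the set of transitions it takes infinitely often, and let $C$ be a configuration it visits infinitely often. Choose a prefix $u$ leading to $C$ after which only transitions of $E$ occur. Each $e_i$ occurs between two later visits to $C$, which gives a run $v_ie_iv_i'$ from $C$ to $C$ using only transitions of $E$. Replace $u$ and each $v_i,v_i'$ by an optimal run with the same ends and no new transition. The resulting lasso has limit $(C,E)$.

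In both cases the lasso shares a limit with the original run, and Lemma~\ref{lem:limit} applies. \qed
\end{proof}

\subsection{\PSPACE-completeness without restrictions}

For the lower bound we start from nondeterministic constraint logic. Consider a simple 3-regular graph whose edges have weight $1$ or $2$. An orientation is \emph{legal} if the edges entering each vertex have total weight at least $2$. Given legal orientations $\alpha$ and $\beta$, it is \PSPACE-complete to decide whether one can go from $\alpha$ to $\beta$ through legal orientations by reversing one edge at a time~\cite[Corollary~6 and Theorem~12 of the arXiv version]{HD05}.

As in~\cite{Mascle22}, we control the start of the simulation with keys that are never released, and detect its end with a chain of waiting processes.

\begin{proposition}\label{prop:pspace}
The regular verification problem is in \PSPACE{} for sound LSS. The process deadlock problem is \PSPACE-hard for sound exclusive LSS with at most eight locks per process.
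\end{proposition}

\begin{proof}
By Lemma~\ref{lem:lasso} it suffices to look for a lasso. We guess it step by step, storing only $C$, $E$ and the current configuration, and apply Lemma~\ref{lem:limit}. Savitch's theorem gives the upper bound.

For hardness, take an instance as above with vertices $1,\dots,n$. For each vertex $i$, choose a set $I_i$ of at most two edges that enter $i$ in $\alpha$ and have total weight at least $2$. The locks are the edges, keys $k_1,\dots,k_n$, and $z_1,\dots,z_n$, with $z_{n+1}=z_1$. There is a process $p=(\get{z_1}\rel{z_1})^\omega$, and for each vertex $i$ a process $p_i$ with four phases.
\begin{enumerate}
\item It acquires the edges of $I_i$.
\item It executes $\get{k_j}\rel{k_j}$ for each $\{i,j\}\in I_i$, then acquires $k_i$ for good.
\item It acquires and releases edges incident to $i$ at will, always keeping edges of total weight at least $2$.
\item When its edges are exactly those entering $i$ in $\beta$, it may leave phase~3, execute $\get{z_i}\get{z_{i+1}}\rel{z_{i+1}}\rel{z_i}$, and stop.
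\end{enumerate}
All choices are made by $\nop$ transitions, so $p_i$ is exclusive. It has constant size and uses at most $3+3+2$ locks.

Suppose $\beta$ can be reached from $\alpha$. Run each $p_i$ in turn until just before $\get{k_i}$. Then let each take its key and the remaining edges that enter $i$ in $\alpha$. Simulate each reversal by a release followed by an acquisition. Finally let each $p_i$ take $z_i$. No transition is now enabled, so the run is fair, and $p$ has not moved.

Conversely, suppose $p$ stops in a fair run. Then $z_1$ is dead. By (F), if $z_i$ is dead then its keeper is $p_i$, stopped just before $\get{z_{i+1}}$, and $z_{i+1}$ is dead. So every $p_i$ reaches phase~4. At each moment of the run, direct every edge towards the vertex whose process acquired it last, or as in $\alpha$ if it has not been acquired yet. This orientation starts as $\alpha$, ends as $\beta$, and changes by at most one edge per step.

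We check that it is always legal at $i$. Once phase~1 is over, $p_i$ holds edges of total weight at least $2$, and these point to $i$. Before that, consider an edge $\{i,j\}\in I_i$. Process $p_i$ is going to acquire $k_j$ later, so $p_j$ has not finished phase~2. As the edge is not in $I_j$, process $p_j$ has never acquired it. Hence all edges of $I_i$ point to $i$. \qed
\end{proof}

\subsection{\NP-completeness for 2LSS}

\begin{proposition}\label{prop:np-two}
The regular verification problem is \NP-complete for sound 2LSS, and remains so for exclusive ones.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:erase} and Proposition~\ref{prop:two}, optimal runs have length at most $6N^3$. So the lasso $uv^\omega$ of Lemma~\ref{lem:lasso} satisfies $|uv|=O(N^4)$. We guess $u$ and $v$, check by simulation that they form a lasso, and test fairness and the objective by Lemma~\ref{lem:limit}. Hardness is Proposition~\ref{prop:hard-two}. \qed
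\end{proof}

\section{Nested locks}
\label{sec:nested}

For nested systems we only need a substitute for Proposition~\ref{prop:two}. Following the idea of~\cite{KG06,LMW09}, we let all processes unwind their initial stacks before any of them builds its final one.

\begin{proposition}\label{prop:nested}
In a sound nested LSS, an optimal run from a reachable configuration has at most $3N$ blocks.
\end{proposition}

\begin{proof}
Let $w$ be such a run, from $C$ to $D$. As $C$ is reachable, $w$ obeys the stack discipline. It suffices to reorder $w$ into a run with the same projections and at most $3N$ blocks.

A lock held by a process at some moment of $w$ is \emph{old} if the process has held it continuously since $C$, and \emph{final} if it will hold it continuously until $D$. By nesting, a process that releases an old lock holds only old locks, and a process that acquires a final lock holds only final locks. In particular no process releases an old lock after acquiring a final one.

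Cut each $w|_p$ just after each release of an old lock, and just before each acquisition of a final lock. This yields, in order:
\begin{itemize}
\item \emph{descending} pieces, each ending with the release of an old lock;
\item one \emph{middle} piece, possibly empty;
\item \emph{ascending} pieces, each starting with the acquisition of a final lock.
\end{itemize}
In total there are at most $2|T|+|\Proc|\le 3N$ pieces. At the start of a descending or middle piece, its process holds only old locks. At the end of a middle or ascending piece, it holds only final locks. The locks held at either end of the middle piece are both old and final, since the process releases no old lock later and has acquired no final lock earlier.

We play all descending pieces, in the order of their last transitions in $w$, then all middle pieces, then all ascending pieces, in the order of their first transitions in $w$. This preserves the projections. Suppose that when we come to a piece $x$, another process $q$ holds a lock $t$. We show that, in $w$, process $q$ holds $t$ from the first to the last transition of $x$.
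\begin{itemize}
\item If $x$ is descending, then $t$ is old. Its release, if any, ends a descending piece not yet played, and so comes after the end of $x$ in $w$.
\item If $x$ is a middle piece, then $t$ is both old and final.
\item If $x$ is ascending, then $t$ is final. Its acquisition, if it lies in $w$, starts an ascending piece already played, and so comes before the start of $x$ in $w$.
\end{itemize}
Hence $x$ does not acquire $t$, and every piece can be executed in its turn. \qed
\end{proof}

\begin{proposition}\label{prop:np-nested}
The regular verification problem is \NP-complete for sound nested LSS, and remains so for exclusive ones.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:erase} and Proposition~\ref{prop:nested}, the lasso of Lemma~\ref{lem:lasso} has size $O(N^3)$. We guess and check it as before. Hardness is Proposition~\ref{prop:hard-two}. \qed
\end{proof}

We finish with the lower bound for deadlocks. Say that a process \emph{waits for} $t$ if its state has outgoing transitions and they all acquire $t$. A \emph{circular deadlock}~\cite{BBGK21,Mascle22} is a configuration with processes $p_1,\dots,p_k$ and locks $t_1,\dots,t_{k+1}=t_1$ such that each $p_i$ holds $t_i$ and waits for $t_{i+1}$. The graph below adapts the classical reduction to paths avoiding forbidden pairs~\cite{GMO76}.

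\begin{proposition}\label{prop:hard-nested}
For sound nested exclusive LSS with at most three locks per process, both the process deadlock problem and the reachability of a circular deadlock are \NP-hard.
\end{proposition}

\begin{proof}
From a 3CNF formula with clauses $c_1,\dots,c_m$ we build a directed multigraph with coloured edges. Start with vertices $v_0,\dots,v_m$ and an edge $v_m\to v_0$ with a colour of its own. For each occurrence $o$ of a literal in $c_i$, add a path from $v_{i-1}$ to $v_i$ with fresh inner vertices. It has one edge coloured $\{o\}$, and one edge coloured $\{o,o'\}$ for each occurrence $o'$ of the opposite literal.

A simple cycle passes through $v_0$ and selects one occurrence in each clause. Call it \emph{rainbow} if its colours are distinct, which happens exactly when no two selected literals are opposite. So a rainbow cycle exists if and only if the formula is satisfiable.

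The locks are the vertices and the colours. There is a process $p=(\get{v_0}\rel{v_0})^\omega$, and for each edge $u\to v$ of colour $f$ a process
\[ \get{f}\,\get{u}\,\get{v}\,\rel{v}\,\rel{u}\,\rel{f}. \]
Call an edge \emph{active} when its process has made exactly two steps. Edges that are active at the same time have distinct colours, so a simple cycle of active edges is rainbow.

Given a rainbow cycle, make its edges active one after the other. This is a circular deadlock in which $v_0$ is held. Process $p$ can never move, and the others have finitely many steps left. So any maximal extension of this run is finite and fair, with an empty projection on $p$.

Conversely, a process waiting for a colour holds nothing, so the locks $t_i$ of a circular deadlock are vertices. A process that holds a vertex and waits belongs to an active edge, so we obtain a cycle of active edges. Likewise, if $p$ stops in a fair run then $v_0$ is dead. By (F), each dead vertex is the source of an edge that stays active forever and whose target is dead. Following these edges again gives a cycle of active edges. \qed
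\end{proof}

\section{Conclusion}

Regular verification is in \NP{} for sound 2LSS and for sound nested LSS for the same reason: when a fair run satisfying the objective exists, there is one that is a lasso of polynomial size. The restriction on locks is used at a single point, to bound the number of blocks of an optimal run. It follows that bounded model checking at polynomial depth is complete for these two classes.

Patterns remain useful for other purposes. They describe all the families of local runs that can be scheduled, which matters for synthesis~\cite{GMMW25}. They also do not depend on processes being finite-state, as Lemma~\ref{lem:erase} does. We have not tried to optimise our exponents, and the exact length of shortest witnesses would be worth knowing for SAT-based implementations.

\begin{thebibliography}{99}

\bibitem{ABKS17}
Atig, M.F., Bouajjani, A., Narayan Kumar, K., Saivasan, P.: Verification of asynchronous programs with nested locks. In: FSTTCS 2017. LIPIcs, vol.~93, article 11

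\bibitem{BBGK21}
Brotherston, J., Brunet, P., Gorogiannis, N., Kanovich, M.: A compositional deadlock detector for Android Java. In: ASE 2021

\bibitem{GMO76}
Gabow, H.N., Maheshwari, S.N., Osterweil, L.J.: On two problems in the generation of program test paths. IEEE Trans. Software Eng. \textbf{2}(3), 227--231 (1976)

\bibitem{GMMW25}
Gimbert, H., Mascle, C., Muscholl, A., Walukiewicz, I.: Distributed controller synthesis for deadlock avoidance. Log. Methods Comput. Sci. \textbf{21}(3), 24:1--24:43 (2025). Conference version in ICALP 2022

\bibitem{HD05}
Hearn, R.A., Demaine, E.D.: PSPACE-completeness of sliding-block puzzles and other problems through the nondeterministic constraint logic model of computation. Theor. Comput. Sci. \textbf{343}(1--2), 72--96 (2005). arXiv:cs/0205005

\bibitem{KG06}
Kahlon, V., Gupta, A.: An automata-theoretic approach for model checking threads for LTL properties. In: LICS 2006

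\bibitem{KIG05}
Kahlon, V., Ivan\v{c}i\'c, F., Gupta, A.: Reasoning about threads communicating via locks. In: CAV 2005

\bibitem{LMW09}
Lammich, P., M\"uller-Olm, M., Wenner, A.: Predecessor sets of dynamic pushdown networks with tree-regular constraints. In: CAV 2009

\bibitem{Lipton75}
Lipton, R.J.: Reduction: a method of proving properties of parallel programs. Commun. ACM \textbf{18}(12), 717--721 (1975)

\bibitem{Mascle22}
Mascle, C.: Model-checking lock-sharing systems against regular constraints. arXiv:2210.07914 (2022)

\bibitem{MMW23}
Mascle, C., Muscholl, A., Walukiewicz, I.: Model-checking parametric lock-sharing systems against regular constraints. In: CONCUR 2023. arXiv:2307.04925

\bibitem{QR05}
Qadeer, S., Rehof, J.: Context-bounded model checking of concurrent software. In: TACAS 2005

\bibitem{SC85}
Sistla, A.P., Clarke, E.M.: The complexity of propositional linear temporal logics. J. ACM \textbf{32}(3), 733--749 (1985)

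\end{thebibliography}

\end{document}
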